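# Polynomial-Time Convergence of Gradient Descent for General Smooth Architectures Beyond the NTK Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Global convergence rates for networks with smooth activations are governed by the smallest eigenvalue of a tangent kernel. Analyticity makes this eigenvalue positive, but it can be exponentially small in a power of the sample size. In this paper, we show that a normalization layer with one trainable scalar gain lets gradient descent (GD) overcome this barrier. Our model is an arbitrary polynomially smooth backbone, such as a pre-normalized transformer, followed by a normalized two-layer head of polynomial width. All parameters are trained with one learning rate. For tanh, erf, GELU and SiLU heads with a small weight decay on the readout, we prove that GD needs only polynomially many steps to match the best Lipschitz function of its own features. If the features stay separated, which an input skip connection guarantees, the square loss converges linearly to zero once the decay is removed. For erf heads and slightly noisy labels, no weight decay is needed. Finally, we show that the gain is essential: when it is frozen, the same network fails to fit noisy low-dimensional data within the same number of steps.

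## 1 Introduction

A convergence theory for neural networks should explain why GD fits the training data and why it does so quickly. For ReLU networks, the neural tangent kernel (NTK) framework gives polynomial time on every separated dataset [1]. Modern architectures, however, use smooth activations. Their NTK guarantees depend on the smallest eigenvalue of a kernel matrix [6], and for $N$ points in fixed dimension this eigenvalue can be as small as $\exp(-N^{\Omega(1)})$ [15].

Wang [21] recently developed a framework that follows the nonlinear GD trajectory for general analytic architectures, including transformers. There, the loss decreases at step $k$ at a rate given by the smallest eigenvalue $\mu_k$ of the current tangent kernel, and $\mu_k>0$ for almost every initialization. No lower bound on $\mu_k$ is obtained. The conclusion is therefore approximate stationarity, and global convergence is left open.

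The obstacle is quantitative. When the kernel has tiny eigenvalues, a point can have a tiny gradient and a large loss, even if its Jacobian has full rank. A polynomial-time guarantee must show that training itself changes the kernel in a favorable way.

This paper proves that normalization provides such a mechanism. Normalized features lie on a sphere. On a sphere, increasing a scalar gain increases the kernel in the positive semidefinite order, and GD is forced to move in this direction. Our main contributions are the following:

- We prove that GD with a small readout weight decay becomes optimal among Lipschitz readouts of its learned features in polynomial time (Theorem 1). The result covers four standard activations, the square and logistic losses, and backbones with any number of parameters.
- We deduce polynomial-time global convergence on separated data for every backbone with an input skip connection (Corollary 1).
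- For the erf activation and noisy labels, we remove the weight decay and prove a Polyak–Łojasiewicz (PL) inequality with a polynomial constant along the whole trajectory (Theorem 2). A key step is a dimension-free lemma showing that the kernel has no large spectral gaps (Lemma 3).
- We prove that the gain must grow, even when the whole backbone is trained (Theorem 3). This separates our regime from lazy training by a superpolynomial factor.

## 2 Related Work

**Convergence of Neural Networks.** Beyond the NTK regime [8], Wang [21] introduced polynomial generalized smoothness, which is the source of our backbone assumption. Mu and Klabjan [13] used a related condition to obtain stationarity rates for feedforward networks. Tsipory et al. [19] analyze Langevin training, with bounds that depend on the smallest eigenvalue of an initial kernel. Mean-field results [4, 16] identify the limit of a convergent flow but give no polynomial running time.

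**Smooth Activations and Small Eigenvalues.** Ma and Belkin [12] showed that GD with a fixed smooth kernel reaches only a restricted class of functions in polynomial time. Panigrahi, Shetty and Goyal [15] proved the eigenvalue bound quoted above for tanh. They also obtained polynomial lower bounds for smoothed high-dimensional data, and for depth growing with the inverse separation. In those positive results the kernel is already well conditioned at initialization. We work at fixed depth, where it need not be. Our lower bound uses polynomial approximation, as theirs does.

**Normalization and Trainable Gains.** A scalar gain after normalization is the ScaleNorm layer of [14]. Trainable activation slopes were proposed to accelerate training in [9], and gradient-based learning of kernel scales through a ridge objective was studied in [10]. Our balance inequality is inspired by the conservation laws of homogeneous networks [7]. Comparing a predictor with Lipschitz post-processings follows [2], and perturbing the labels follows smoothed analysis [17].

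## 3 Preliminary

We write $\|\cdot\|$ for the Euclidean and operator norms, $\succeq$ for the positive semidefinite order, and $\circ$ for entrywise products and powers. Entrywise products of positive semidefinite matrices are positive semidefinite. The letters $C,c$ denote positive absolute constants that may change from line to line. The size parameter $M$ is always larger than a sufficiently large absolute constant.

### 3.1 Activations and Their Kernels

The activation $\sigma$ is one of
$$\tanh t,\qquad \operatorname{erf}(t/\sqrt2),\qquad \mathrm{GELU}(t),\qquad \mathrm{SiLU}(t).$$
The last two have the form $tF(t)$, with $F$ the normal or logistic distribution function. Put $\psi(t)=t\sigma'(t)$. In all cases $\sigma(0)=0$, and $\sigma',\sigma'',\psi'$ are bounded. Let $p=1$ for the first two activations and $p=2$ for the last two. Then $\sigma^{(p)}$ is even, decays at least exponentially, and has nonzero integral.

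Features lie in
$$\mathbb S=\{(\zeta,1)/\sqrt2:\ \zeta\in\mathbb R^{D-1},\ \|\zeta\|=1\}.$$
The constant coordinate plays the role of a bias. Let $z_1,\dots,z_N\in\mathbb S$ with $N\le M$, and put $G_{ij}=z_i^\top z_j\in[0,1]$.

**Definition 1.** The features are *separated* if $\|z_i-z_j\|\ge M^{-1/3}$ for all $i\ne j$. The class $\mathcal H$ consists of the $M$-Lipschitz functions $h:\mathbb S\to[-M,M]$.

For a gain $\gamma\in\mathbb R$ and $w\sim\mathcal N(0,I_D)$, define
$$K_{ij}=\mathbb E\,\sigma(\gamma w^\top z_i)\sigma(\gamma w^\top z_j),\qquad \tilde K_{ij}=\mathbb E\,\psi(\gamma w^\top z_i)\sigma(\gamma w^\top z_j).$$
Let $c_n(\gamma)=\mathbb E[\sigma(\gamma g)\mathrm{He}_n(g)]/\sqrt{n!}$, with $g\sim\mathcal N(0,1)$, be the Hermite coefficients. The standard expansion [5] gives
$$K=\sum_{n\ge0}c_n(\gamma)^2\,G^{\circ n},\qquad \tilde K=\sum_{n\ge0}\gamma c_n'(\gamma)c_n(\gamma)\,G^{\circ n}.\tag{1}$$
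For erf and unit vectors $z,z'$, with $\rho(\gamma)=\gamma/\sqrt{1+\gamma^2}$, the arcsine formula [22] reads
$$\mathbb E\,\sigma(\gamma w^\top z)\sigma(\gamma' w^\top z')=\kappa\big(\rho(\gamma)\rho(\gamma')z^\top z'\big),\qquad \kappa(t)=\tfrac2\pi\arcsin t=\sum_{n\text{ odd}}b_nt^n.\tag{2}$$
Here $b_n>0$ and $b_{n+2}/b_n=n^2/((n+1)(n+2))\ge1/6$.

### 3.2 Three Properties of the Kernel

Since $\tilde K=\frac\gamma2\partial_\gamma K$, the first lemma says that the kernel increases with $|\gamma|$.

**Lemma 1 (Monotonicity).** For every $\gamma$, we have $\tilde K\succeq\frac{c}{1+\gamma^2}K$.

At large gain, the kernel detects every Lipschitz function.

**Lemma 2 (Large Gain).** There is an absolute constant $C_0\ge1$ such that, if $|\gamma|\ge M^{C_0}$, then
$$\Big|\sum_i r_ih(z_i)\Big|\le M^{-2}\|r\|+M^{C_0}\sqrt{r^\top Kr}\qquad\text{for all }r\in\mathbb R^N,\ h\in\mathcal H.$$
If the features are also separated, then $K\succeq M^{-3C_0}I$.

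At moderate gain the spectrum can decay quickly, but it cannot jump.

**Lemma 3 (No Spectral Gaps).** Let $\sigma$ be erf, let $\gamma^2\ge1/2$, and let the features be separated. The eigenvalues $\mu_1\ge\dots\ge\mu_N$ of $K$ satisfy $\mu_1\ge1/5$ and $\mu_{i+1}\ge M^{-5}\mu_i$ for all $i<N$.

The proofs are in Appendix A.

## 4 Convergence Theory

### 4.1 Training Setup

Let $(x_i,y_i)_{i=1}^N$ be data with scalar labels. A backbone with parameters $\phi\in\mathbb R^P$ maps $x_i$ to a feature $z_i(\phi)\in\mathbb S$. The network is
$$f_i(\theta)=\frac1{\sqrt m}\,a^\top\sigma\big(\gamma Wz_i(\phi)\big),\qquad \theta=(\phi,\gamma,W,a),$$
where $\gamma\in\mathbb R$, $W\in\mathbb R^{m\times D}$ and $a\in\mathbb R^m$. We consider
$$\mathcal L(\theta)=\sum_{i=1}^Nl(f_i(\theta),y_i),\qquad \mathcal L_\lambda(\theta)=\mathcal L(\theta)+\frac\lambda2\|a\|^2,\qquad \theta^{k+1}=\theta^k-\eta\nabla\mathcal L_\lambda(\theta^k).$$
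Initially $\gamma^0=1$, $a^0=0$, the entries of $W^0$ are independent standard Gaussians, and $\phi^0$ is an arbitrary fixed vector.

### 4.2 Model Assumptions

**Assumption 1 (Loss).** The function $l(\cdot,y)$ is nonnegative, convex and $C^2$, with $l''\le1$.

This covers the square loss $\frac12(f-y)^2$ and the logistic loss $\log(1+e^{-yf})$ with $y=\pm1$.

**Assumption 2 (Backbone and Size).** Each $z_i$ is $C^2$, and for some integer $q\ge0$,
$$\|\nabla z_i(\phi)\|+\|\nabla^2z_i(\phi)\|\le M(1+\|\phi-\phi^0\|)^q.$$
Moreover, $N$, $D$, $2^q$ and $\mathcal L(\theta^0)$ are at most $M$.

When the labels are random, the bound on $\mathcal L(\theta^0)$ is a condition on their realization. Our failure probabilities then refer to the event that this bound holds and the conclusion fails.

### 4.3 Examples of the Model Family

Polynomial bounds on a map and its first two derivatives are preserved by sums, products and compositions. They hold for the feedforward, convolutional, attention and smoothed normalization blocks of [21]. Let $u(\phi;x)$ be any network built from these blocks, and put $\mathrm{Norm}(u)=(u,1)/\sqrt{\|u\|^2+1}$. Assumption 2 then holds for $z=(\zeta,1)/\sqrt2$ in both of the following cases.

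1. **Plain Backbone.** Take $\zeta=\mathrm{Norm}(u(\phi;x))$.
2. **Backbone with Input Skip.** Take $\zeta=\big(\mathrm{Norm}(x),\mathrm{Norm}(u(\phi;x))\big)/\sqrt2$.

On the image of the ball $\|x\|\le B$, the inverse of $\mathrm{Norm}$ is $(1+B^2)$-Lipschitz. In the second case we therefore have, for every $\phi$,
$$\|z_i(\phi)-z_j(\phi)\|\ge\frac{\|x_i-x_j\|}{2(1+B^2)}.\tag{3}$$

### 4.4 Main Convergence Theorems

Define the loss of the best Lipschitz readout of the features by
$$\mathrm{OPT}(\phi)=\inf_{h\in\mathcal H}\sum_il\big(h(z_i(\phi)),y_i\big).$$
For separated features, $\mathrm{OPT}=0$ for the square loss. For the logistic loss, $\mathrm{OPT}\le1/M$, as seen by taking $h(z_i)=y_i\log(NM)$. Put $\Gamma=M^{4C_0}$.

**Theorem 1.** There is an absolute constant $C_*$ with the following property. Suppose GD is applied under these requirements:

1. **Model.** Assumptions 1 and 2 hold, and $\sigma$ is any of the four activations.
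2. **Labels.** $|\sum_il'(0,y_i)|\ge1/M$.
3. **Weight Decay and Width.** $0<\lambda\le M^{-C_*}$, and $m\ge R^{40}$ for some $R\ge\lambda^{-C_*}$.
4. **Learning Rate.** $0<\eta\le R^{-C_*(q+1)}$.

Let $T=\lceil R/\eta\rceil$. With probability at least $1-1/M$, the following hold.

(i) The objective is nonincreasing up to step $T$. For all but a fraction $1/M$ of the steps $k<T$,
$$|\gamma^k|>\Gamma\qquad\text{and}\qquad\mathcal L_\lambda(\theta^k)\le\mathrm{OPT}(\phi^k)+1/M.$$

(ii) For the square loss, set $\lambda=0$ from the first step $k_0$ with $|\gamma^{k_0}|\ge\Gamma$. Then $k_0<T$, and
$$\mathcal L(\theta^n)\le(1-\eta/\Gamma)^{n-k_0}M$$
for every $n\ge k_0$ such that the features are separated at steps $k_0,\dots,n-1$.

Part (i) requires no separation or rank condition, and $P$ does not appear. The label condition only keeps the initial gradient from being tiny. It asks for a nonzero label sum in regression and unequal class sizes in classification. Taking $\lambda$, $R$, $m$ and $\eta$ at their thresholds gives width $M^{O(1)}$ and $T=M^{O(q+1)}$.

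**Theorem 2.** There is an absolute constant $C_*$ with the following property. Put $\mu_*=M^{-C_*(P+1)(q+1)}$, and suppose GD is applied under these requirements:

1. **Model.** Assumption 2 holds, $\sigma$ is erf, the loss is the square loss, and $\lambda=0$.
2. **Labels.** $y=y^*+\nu\xi$, where $y^*$ is arbitrary, $\nu\ge1/M$, and $\xi\sim\mathcal N(0,I_N)$ is independent of $W^0$.
3. **Width and Learning Rate.** $m\ge\mu_*^{-27}$ and $0<\eta\le\mu_*^{C_*(q+1)}$.

With probability at least $1-1/M$,
$$\mathcal L(\theta^n)\le(1-\eta\mu_*)^n\mathcal L(\theta^0)$$
for every $n$ such that the features are separated at steps $0,\dots,n-1$.

The proofs are in Appendices B and C. By (3), an input skip makes the separation condition automatic once $M$ is a suitable polynomial in the data parameters. This gives the following corollary.

**Corollary 1.** Fix a backbone with input skip. Suppose $\|x_i\|,|y_i|\le B$, $\|x_i-x_j\|\ge\delta$ for $i\ne j$, and $|\sum_iy_i|\ge\delta$. For each of the four activations, at a width polynomial in $N$, $B$ and $1/\delta$, the procedure in Theorem 1(ii) reaches square loss $\epsilon\in(0,1/2)$ in
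$$\mathrm{poly}(N,B,1/\delta)\,\log(1/\epsilon)$$
steps with probability at least $0.99$.

## 5 Interpretation of the Convergence Results

### 5.1 Growth of the Gain

Let $r$ be the vector of loss derivatives. At infinite width, stationarity in $a$ gives $r^\top Kr=\lambda^2\|a\|^2$. Lemma 1 then gives
$$\gamma\,\partial_\gamma\mathcal L_\lambda=-\frac{r^\top\tilde Kr}{\lambda}\le-\frac{c\lambda\|a\|^2}{1+\gamma^2}.$$
Thus a network with a nonzero readout cannot be stationary at finite gain. The proof of Theorem 1 is a quantitative, finite-width form of this computation. It never uses stationarity in $\phi$, which is why the backbone is arbitrary.

### 5.2 The PL Constant Without Weight Decay

For erf, the trajectory itself satisfies $1+\|a\|^2\le\gamma^2+\gamma^4/2$ (Lemma 7). Hence a moderate gain forces a moderate readout.

A moderate readout cannot represent label components along eigenvectors with small eigenvalues. A small gradient means that components with eigenvalues that are not too small have already been fitted. Lemma 3 supplies eigenvalues to which both statements apply, unless the kernel is already well conditioned. Noisy labels have non-negligible components along these eigenvectors, so the gradient cannot be small. The resulting PL constant $\mu_*$ may be far larger than the smallest eigenvalue of the current kernel.

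## 6 Implications of the Convergence Theory

### 6.1 Necessity of the Gain

**Theorem 3.** Let Assumption 2 hold, with the square loss, any of the four activations, and labels as in Theorem 2. There is $c_D>0$, depending only on $D$, with the following property. Suppose $R\ge M$, $\bar\gamma\ge1$, $m\ge R^{40}$, and
$$\bar\gamma\log^2R\le c_DN^{1/D},\qquad (P+1)(q+1)\log R\le c_DN.$$
With probability at least $1-1/M-e^{-c_DN}$, every $\theta$ with $\|\theta-\theta^0\|\le R$ and $|\gamma|\le\bar\gamma$ has $\mathcal L(\theta)\ge\nu^2N/32$.

The proof is in Appendix D.

### 6.2 Comparison with the NTK Regime

Fix the backbone and the noise level, and let $M=\mathrm{poly}(N)$.

**Training Time.** Suppose the gain is frozen and GD runs with a step size $\eta\le1$ satisfying the descent inequality (5) below. It moves at most $\sqrt{2Mk}$ in $k$ steps. By Theorem 3, for $m\ge M^{40}$ and large $N$, fitting the noise takes at least
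$$\frac1{2M}\min\big\{m^{1/20},\ \exp(c\,N^{1/(2D)})\big\}$$
steps, where $c$ depends on $D$. In particular, it fails with the polynomial width, learning rate and horizon for which Theorem 1 succeeds. The bound also covers the linearized network, which trains only $a$ because $a^0=0$.

**Feature Movement.** To fit noisy labels within polynomial distance of the initialization at these widths, the gain must reach order $N^{1/D}/\log^2N$. So the trajectories in Theorems 1 and 2 are not lazy. Initializing the gain at a large value would also give a good kernel. The content of the theorems is that GD finds such a value from $\gamma^0=1$.

**Learning Rate.** The admissible learning rate does not decrease with the width $m$.

## 7 Discussions

We have shown that one normalization gain turns approximate stationarity into a global guarantee with polynomial constants, for general backbones and standard smooth activations.

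The results have limitations. The exponents are large and not optimized, and the exponent in Theorem 2 grows with $P$. The readout starts at zero, and the gain is a scalar rather than a coordinatewise vector. For a plain backbone, we prove optimality relative to the learned features but do not exclude that distinct inputs merge. Finally, we remove weight decay entirely only for erf. Whether this can be done for tanh, GELU and SiLU remains open.

# Appendix

## A Preliminary Properties

### A.1 Proof of Lemma 1

Both kernels are even in $\gamma$ and vanish at $\gamma=0$, so let $\gamma>0$. By (1), it suffices to show that
$$\gamma c_n'c_n\ge c\min(1,\gamma^{-2})\,c_n^2\quad\text{for every }n.$$

First let $n<p$. If $p=1$, then $c_0=0$. If $p=2$, then $c_1=\gamma/2$ and $c_0=\gamma\,\mathbb E[gF(\gamma g)]$. The last expectation is nonnegative and increasing in $\gamma$, so $\gamma c_0'\ge c_0\ge0$.

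Now let $n\ge p$, and let $\chi$ be the Fourier transform of $\sigma^{(p)}$. Gaussian integration by parts gives
$$\sqrt{n!}\,c_n=\gamma^p\,\mathbb E[\sigma^{(p)}(\gamma g)\mathrm{He}_{n-p}(g)].$$
We use Fourier inversion and the identity $\mathbb E[e^{iug}\mathrm{He}_j(g)]=(iu)^je^{-u^2/2}$. The coefficient vanishes when $n-p$ is odd. Otherwise
$$\sqrt{n!}\,c_n(\gamma)=\pm\frac{\gamma^{p-1}}\pi\int_0^\infty\chi(u/\gamma)\,u^{n-p}e^{-u^2/2}\,du.$$
Put $E(t)=p-1-t\chi'(t)/\chi(t)$. Direct computation gives:

| $\sigma$ | $\chi(t)$ | $E(t)$ |
|---|---|---|
| erf | $2e^{-t^2/2}$ | $t^2$ |
| tanh, with $x=\pi t/2$ | $2x/\sinh x$ | $x\coth x-1$ |
| GELU | $(1+t^2)e^{-t^2/2}$ | $(1+t^4)/(1+t^2)$ |
| SiLU, with $x=\pi t$ | $x^2\cosh x/\sinh^2x$ | $x\coth x-1+2x/\sinh 2x$ |

In every case $\chi$ is positive and bounded, and $E(t)\ge c\min(t^2,1)$.

Differentiating under the integral shows that $\gamma c_n'/c_n$ is the average of $E(u/\gamma)$ under the weight $\chi(u/\gamma)u^{n-p}e^{-u^2/2}$. Let $u_0=\min(1,\gamma)$. The weight of $[0,u_0]$ is at most $u_0^{n-p+1}\sup\chi$. The weight of $[u_0,2u_0]$ is at least $u_0^{n-p+1}e^{-2}\min_{[0,2]}\chi$. Thus a fixed fraction of the weight lies on $u\ge u_0$, where $E(u/\gamma)\ge c\min(1,\gamma^{-2})$. ∎

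### A.2 Proof of Lemma 2

Fix $\tau\in(0,1]$ and suppose $\hat\gamma:=|\gamma|/\sqrt2\ge1/\tau$. Write $z_i=(\zeta_i,1)/\sqrt2$ and $w=(\omega,b)$. Then
$$r^\top Kr=\mathbb E\,V(\omega,b)^2,\qquad V(\omega,b)=\sum_ir_i\,\sigma\big(\hat\gamma(\omega^\top\zeta_i+b)\big).$$

**Reduction to one dimension.** Let $B=\sqrt{2\log(8N)}$. There is an $\omega$ such that, for all $i,j$,
$$|\omega^\top\zeta_i|\le B,\qquad |\omega^\top(\zeta_i-\zeta_j)|\ge\|\zeta_i-\zeta_j\|/N^2,\qquad \mathbb E_bV(\omega,b)^2\le4r^\top Kr.$$
Indeed, the three conditions fail with probabilities at most $1/4$, $2/5$ and $1/4$. These bounds follow from the Gaussian tail bound, the bound on the Gaussian density, and Markov's inequality.

Put $t_i=\omega^\top\zeta_i$. Piecewise linear interpolation gives an $MN^2$-Lipschitz function $H$, supported in $[-B-1,B+1]$, with $|H|\le M$ and $H(t_i)=h(z_i)$.

**Approximation by neurons.** Let $\Delta_\tau$ be the forward difference with step $\tau$, and put $I_p=\int\sigma^{(p)}$. Define
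$$\varpi(t)=\frac{\Delta_\tau^p[\sigma(\hat\gamma\,\cdot)](t)}{I_p\,\hat\gamma^{p-1}\tau^p}=\frac{\hat\gamma}{I_p}\,\mathbb E\,\sigma^{(p)}\big(\hat\gamma(t+U)\big),$$
where $U$ is a sum of $p$ independent uniform variables on $[0,\tau]$. The second expression gives $\int\varpi=1$ and $\int|t\varpi(t)|\,dt\le C\tau$. Hence $|H*\varpi-H|\le CMN^2\tau$.

The first expression gives
$$(H*\varpi)(t)=\int A(b)\,\sigma(\hat\gamma(t+b))\,db,$$
where $|A|\le CM\tau^{-2}$ and $A$ is supported in $|b|\le B+3$. On this interval the Gaussian density is at least $c/N^2$. Cauchy–Schwarz therefore bounds $|\int A(b)V(\omega,b)\,db|$ by $M^C\tau^{-2}\sqrt{r^\top Kr}$. Altogether,
$$\Big|\sum_ir_ih(z_i)\Big|\le M^C\big(\tau\|r\|+\tau^{-2}\sqrt{r^\top Kr}\big).$$
Taking $\tau=M^{-C-2}$ proves the first claim.

For separated features and $r\ne0$, the values $r_i/(2\|r\|)$ extend to a function in $\mathcal H$. The first claim then gives $\|r\|/4\le M^{C_0}\sqrt{r^\top Kr}$, which proves the second. ∎

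### A.3 Proof of Lemma 3

Here $\rho^2\ge1/3$. All diagonal entries of $K$ equal $\kappa(\rho^2)\ge1/5$, so $\mu_1\ge1/5$. By (2),
$$G^{\circ2}\circ K=\sum_{n\text{ odd}}b_n\rho^{2n}G^{\circ(n+2)}\preceq6\rho^{-4}K\preceq54K.$$

Suppose inductively that $\mu_i>0$, and put $\epsilon=\mu_{i+1}/\mu_i$. Let $\Pi$ project onto the first $i$ eigenvectors. Since $K\succeq\mu_i\Pi$,
$$\operatorname{tr}\big[(I-\Pi)(G^{\circ2}\circ\Pi)\big]\le\frac{54}{\mu_i}\operatorname{tr}[(I-\Pi)K]\le54N\epsilon.$$
Separation gives $1-G_{jk}^2\ge1-G_{jk}=\|z_j-z_k\|^2/2\ge1/M$ for $j\ne k$. Using $\Pi_{jj}=\sum_k\Pi_{jk}^2$, the left side equals
$$\sum_{j,k}\Pi_{jk}^2(1-G_{jk}^2)\ge\frac1M\sum_j\Pi_{jj}(1-\Pi_{jj}).$$
Since $\operatorname{tr}\Pi\le N-1$, some $j$ has $1-\Pi_{jj}\ge1/N$. For this $j$, we get $\Pi_{jj}\le54MN^2\epsilon$.

Finally, $K\preceq\mu_1(\Pi+\epsilon I)$ and $K_{jj}=\operatorname{tr}K/N\ge\mu_1/N$. Hence
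$$1/N\le\Pi_{jj}+\epsilon\le55MN^2\epsilon,$$
and $\epsilon\ge M^{-5}$. ∎

## B Optimization: Proof of Theorem 1

Let $\mathcal B_\varrho$ be the closed ball of radius $\varrho$ around $\theta^0$. Let $\Phi,\Psi\in\mathbb R^{N\times m}$ have rows $\sigma(\gamma Wz_i)^\top/\sqrt m$ and $\psi(\gamma Wz_i)^\top/\sqrt m$. Put $r_i=l'(f_i,y_i)$. Then
$$f=\Phi a,\qquad\nabla_a\mathcal L_\lambda=\Phi^\top r+\lambda a,\qquad\gamma\,\partial_\gamma\mathcal L_\lambda=r^\top\Psi a,\qquad\|r\|^2\le2\mathcal L.\tag{4}$$
The last inequality follows from $l\ge0$ and $l''\le1$.

Define $K(\theta,\theta')$ and $\tilde K(\theta,\theta')$ as in Section 3.1, with the first factor using the gain and features of $\theta$ and the second using those of $\theta'$.

### B.1 Finite-Width Estimates

**Lemma 4.** Let $R\ge M$, $m\ge R^{40}$ and $0\le\lambda\le1$. With probability at least $1-1/(2M)$ over $W^0$:

(a) For all $\theta,\theta'\in\mathcal B_R$,
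$$\|\Phi(\theta)\Phi(\theta')^\top-K(\theta,\theta')\|\le R^{-9},\qquad\|\Psi(\theta)\Phi(\theta')^\top-\tilde K(\theta,\theta')\|\le R^{-9}.$$

(b) On $\mathcal B_{2R}$, we have $\|\Phi\|,\|\Psi\|\le M^2|\gamma|$. For $1\le\varrho\le2R$, the first two derivatives of each $f_i$ and of $\mathcal L_\lambda$ have norm at most $(M(1+\varrho)^{q+1})^C$ on $\mathcal B_\varrho$.

*Proof.* Let $w_j$ be the rows of $W$. By Markov's inequality, $m^{-1}\sum_j(1+\|w_j^0\|)^4\le M^4$ except with probability $C/M^2$. On this event, throughout $\mathcal B_{2R}$,
$$m^{-1}\sum_j(1+\|w_j\|)^4\le(2M)^4.$$
This gives the bounds on $\Phi$ and $\Psi$.

Along a unit-speed segment in $\mathcal B_\varrho$, the vector $v=\gamma z_i$ and its first two derivatives are bounded by $B=CM(1+\varrho)^{q+1}$. The preactivation $w_j^\top v$ and its first two derivatives are then bounded by $2B(1+\|w_j\|)$. Hence $\sigma(Wv)/\sqrt m$ and its first two derivatives have norm at most $CB^2M^2$. Since $\|a\|\le\varrho$ and $|r_i|\le\sqrt{2M}+|f_i|$, the product and chain rules give (b).

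For (a), fix $v,v'$ of norm at most $2R$. The variable $\sigma(w^\top v)\sigma(w^\top v')$ has subexponential norm at most $CR^2$. Bernstein's inequality [20, Section 2.8] states that an average of $m$ independent copies of a variable with subexponential norm at most $A$ deviates from its mean by $t$ with probability at most $2\exp(-cm\min(t^2/A^2,t/A))$. For $t=R^{-10}/2$, this is at most $2e^{-cR^{16}}$.

The empirical average and its mean are $CR^3$-Lipschitz in $(v,v')$. A union bound over an $R^{-14}$-net, which has at most $(CR^{15})^{2D}$ points, makes the estimate uniform up to an additional error $CR^{-11}$.

Replacing $W^0$ in either factor by a matrix within Frobenius distance $R$ changes the average by at most $CR^4/\sqrt m$. The entrywise error is thus at most $R^{-10}$, and the operator norm error is at most $NR^{-10}\le R^{-9}$. The same argument applies to $\psi$. ∎

We work on this event from now on. If $\eta\le R^{-C_*(q+1)}$ and $\theta^k\in\mathcal B_R$, then (b) shows that the step has length at most $1$ and that
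$$\mathcal L_\lambda(\theta^{k+1})\le\mathcal L_\lambda(\theta^k)-\frac\eta2\|\nabla\mathcal L_\lambda(\theta^k)\|^2.\tag{5}$$
We also use a standard consequence of the PL inequality [11].

**Lemma 5.** Let $\lambda=0$ and $\mathcal L(\theta^{k_0})\le M$. Suppose (5) and $\|\nabla\mathcal L(\theta^k)\|^2\ge2\mu\mathcal L(\theta^k)$ hold for $k_0\le k<n$. Then
$$\mathcal L(\theta^n)\le(1-\eta\mu)^{n-k_0}\mathcal L(\theta^{k_0}),\qquad\sum_{k=k_0}^{n-1}\eta\|\nabla\mathcal L(\theta^k)\|\le3\sqrt{M/\mu}.$$

*Proof.* The first claim is immediate. For the second, whenever $\mathcal L(\theta^k)>0$,
$$\sqrt{\mathcal L(\theta^k)}-\sqrt{\mathcal L(\theta^{k+1})}\ge\frac{\eta\|\nabla\mathcal L(\theta^k)\|^2}{4\sqrt{\mathcal L(\theta^k)}}\ge\frac{\sqrt{2\mu}}4\,\eta\|\nabla\mathcal L(\theta^k)\|.$$
Sum over $k$. ∎

### B.2 Proof of the Theorem

The constants $C$ below do not depend on $C_*$, which is chosen last.

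**Step 1: Most iterates are nearly stationary.** If $k\le T$ and all earlier iterates lie in $\mathcal B_R$, then (5) and Cauchy–Schwarz give
$$\|\theta^k-\theta^0\|^2\le2M\eta k\le4MR\le R^2/4.$$
By induction, all iterates up to $T$ lie in $\mathcal B_{R/2}$, and the objective is nonincreasing.

The average of $\|\nabla\mathcal L_\lambda(\theta^k)\|^2$ over $k<T$ is at most $2M/R$. Hence all but a fraction $1/M$ of these iterates have gradient norm at most $\epsilon:=R^{-1/3}$. Fix such an iterate $\theta^k$. It satisfies $\|r\|^2\le2M$ and $\lambda\|a\|^2\le2M$.

**Step 2: Its output is not tiny.** Let $r^0$ be the vector $r$ at initialization. By (1) and the constant coordinate of the features,
$$(r^0)^\top Kr^0\ge c_1(1)^2\,\frac{(\sum_ir_i^0)^2}2\ge\frac c{M^2},$$
where we used $c_1(1)=\mathbb E\sigma'(g)>0$. Lemma 4(a) gives $\|\nabla\mathcal L_\lambda(\theta^0)\|\ge M^{-2}$.

Since $2^q\le M$, the Hessian is bounded by $M^C$ on $\mathcal B_1$. The gradient norm is therefore at least $M^{-2}/2>\epsilon$ on a ball $\mathcal B_\varrho$ with $\varrho\ge M^{-C}$. The trajectory leaves this ball by step $k$. By (5), the objective has dropped by at least $M^{-2}\varrho/4$.

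Convexity gives $\mathcal L_\lambda(\theta^k)\ge\mathcal L(\theta^0)-\|r^0\|\|f\|$. Consequently,
$$\|f\|\ge M^{-C}.\tag{6}$$

**Step 3: Its gain is large.** Suppose $|\gamma|\le\Gamma$. Put $e=\Phi^\top r+\lambda a$, so that $\|e\|\le\epsilon$. By (4),
$$r^\top\Psi\Phi^\top r=r^\top\Psi e-\lambda\gamma\,\partial_\gamma\mathcal L_\lambda\le M^C\epsilon.$$
Lemmas 4(a) and 1 give, in turn,
$$r^\top\tilde Kr\le M^C\epsilon,\qquad r^\top Kr\le M^C\epsilon,\qquad\|\Phi^\top r\|^2\le M^C\epsilon.$$
Therefore
$$\|f\|\le\|\Phi\|\,\frac{\|e\|+\|\Phi^\top r\|}\lambda\le\frac{M^CR^{-1/6}}\lambda.$$
For large $C_*$ this contradicts (6). Thus $|\gamma|>\Gamma$.

**Step 4: Its loss is nearly optimal.** We have $\|\Phi^\top r\|\le\lambda\|a\|+\epsilon\le\sqrt{2\lambda M}+\epsilon$. For large $C_*$, Lemmas 4(a) and 2 give
$$\Big|\sum_ir_ih(z_i)\Big|\le\frac1{2M}\quad\text{for every }h\in\mathcal H.$$
Also $r^\top f=e^\top a-\lambda\|a\|^2$. By convexity of $l$,
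$$\mathcal L_\lambda(\theta^k)-\sum_il(h(z_i),y_i)\le r^\top f-\sum_ir_ih(z_i)+\frac\lambda2\|a\|^2\le\frac1{2M}+\frac{\epsilon^2}{2\lambda}\le\frac1M.$$
This proves (i).

**Step 5: Linear convergence.** Part (i) gives $k_0<T$. Suppose an iterate lies in $\mathcal B_R$, has separated features, and has $|\gamma|\ge\Gamma/2$. Lemmas 2 and 4(a) give $\Phi\Phi^\top\succeq\Gamma^{-1}I$. So the PL inequality holds there with $\mu=1/\Gamma$.

By Lemma 5, the path after step $k_0$ has length at most $3\sqrt{M\Gamma}\le\Gamma/2\le R/2$. The next iterate therefore again lies in $\mathcal B_R$ and has $|\gamma|\ge\Gamma/2$. Induction proves (ii). ∎

## C Training Without Weight Decay: Proof of Theorem 2

Put
$$s=50(P+1)(q+1),\qquad\tau=\mu_*^{1/6},\qquad R=\tau^{-4}.$$
For large $C_*$, we have $\tau\le M^{-Cs}$ for any prescribed absolute $C$. Lemma 4 and (5) apply with this $R$. Call $\theta$ *balanced* if
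$$1+\|a\|^2\le\gamma^2+\gamma^4/2.$$
This implies $\gamma^2\ge1/2$. The initial point is balanced.

### C.1 Lower Bound of the Gradient

**Lemma 6.** On the event of Lemma 4, and outside an event of probability $\tau$ for the labels, every balanced $\theta\in\mathcal B_R$ with separated features and $\mathcal L(\theta)\le M$ satisfies $\|\Phi^\top r\|^2\ge\mu_*\|r\|^2$.

*Proof.* For $|\gamma|\ge M^{C_0}$, this follows from Lemmas 2 and 4(a). So let $|\gamma|\le M^{C_0}$. Balance then gives $\|a\|\le2M^{2C_0}$.

**A net of kernels.** Consider the pairs $(\phi,\gamma)$ within distance $R$ of $(\phi^0,1)$ that have separated features and satisfy $1/2\le\gamma^2\le M^{2C_0}$. Choose an $R^{-(q+4)}$-net inside this set. It does not depend on the labels, and it can be chosen with size at most
$$(3R^{q+5})^{P+1}\le\tau^{-24(P+1)(q+1)}.$$
The maps $(\phi,\gamma)\mapsto\gamma z_i(\phi)$ are $R^{q+1}$-Lipschitz on this set. Each entry of $K$ is $1$-Lipschitz in each of the two vectors $\gamma z_i,\gamma z_j$. Hence, for each $\theta$ under consideration, the kernel $K'$ at a nearest net point satisfies
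$$\|\Phi\Phi^\top-K'\|\le\tau^9.$$

If $K'\succeq\tau^3I$, the claim follows. Otherwise the spectrum of $K'$ starts above $\tau^2$ and ends below $\tau^3$. By Lemma 3 and $\tau\le M^{-5s}$, at least $s$ eigenvalues lie in $[\tau^3,\tau^2]$. Let $Q$ project onto $s$ corresponding eigenvectors, chosen once for each such net point.

**Anti-concentration.** The density of $Qy$ on the range of $Q$ is at most $(2\pi\nu^2)^{-s/2}$. Therefore
$$\mathbb P\big(\|Qy\|\le5\tau M^{2C_0}\big)\le(5\tau M^{2C_0+1})^s\le\tau^{s/2}.$$
By a union bound, with probability at least $1-\tau$ none of these events occurs on the net.

Suppose now that $\|\Phi^\top r\|^2<\tau^6\|r\|^2$. Since $\|r\|^2\le2M$, we get $r^\top K'r\le\tau^5$, and hence $\|Qr\|\le\tau$. Also $\|Q\Phi\|^2\le\tau^2+\tau^9\le4\tau^2$. As $y=\Phi a-r$,
$$\|Qy\|\le2\tau\|a\|+\tau\le5\tau M^{2C_0},$$
which is a contradiction. ∎

### C.2 Balance Along the Trajectory

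**Lemma 7.** Suppose $\theta^k\in\mathcal B_R$ and $\|r^k\|^2\le2M$ for all $k<n$, and suppose $S:=\eta\sum_{k<n}\|r^k\|\le R^2$. Then $\theta^n$ is balanced.

*Proof.* Put $\kappa_1(t)=t\kappa'(t)=\sum_{d\text{ odd}}d\,b_dt^d$. Differentiating (2) and using $\gamma\rho'(\gamma)=\rho(\gamma)/(1+\gamma^2)$ gives
$$(1+\gamma^2)\,\mathbb E\,\psi(\gamma w^\top z)\sigma(\gamma'w^\top z')=\kappa_1\big(\rho(\gamma)\rho(\gamma')z^\top z'\big).\tag{7}$$
The important point is that the right side is symmetric in the two arguments.

In this proof, write $\gamma_k$ for the gain at step $k$. For $k,j<n$, define
$$A_{kj}=(r^k)^\top K(\theta^k,\theta^j)r^j,\qquad B_{kj}=(1+\gamma_k^2)\,(r^k)^\top\tilde K(\theta^k,\theta^j)r^j.$$
Introduce the tensors $t_d^k=\rho(\gamma_k)^d\sum_ir_i^k\,z_i(\phi^k)^{\otimes d}$. By (2) and (7),
$$A_{kj}=\sum_db_d\langle t_d^k,t_d^j\rangle,\qquad B_{kj}=\sum_dd\,b_d\langle t_d^k,t_d^j\rangle.$$
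Thus $B$ is symmetric and $B\succeq A$.

Since $a^0=0$, we have $a^k=-\eta\sum_{j<k}\Phi(\theta^j)^\top r^j$. By (4),
$$\gamma_k(\gamma_{k+1}-\gamma_k)=\eta^2\sum_{j<k}(r^k)^\top\Psi(\theta^k)\Phi(\theta^j)^\top r^j.$$
The function $H(\gamma)=\gamma^2/2+\gamma^4/4$ is convex, with $H'(\gamma)=\gamma(1+\gamma^2)$. Multiply the last identity by $1+\gamma_k^2\le5R^2$, apply Lemma 4(a), and sum over $k<n$. This gives
$$H(\gamma_n)-H(1)\ge\frac{\eta^2}2\Big(\sum_{k,j}B_{kj}-\sum_kB_{kk}\Big)-5R^{-7}S^2.$$
Again by Lemma 4(a),
$$\eta^2\sum_{k,j}B_{kj}\ge\eta^2\sum_{k,j}A_{kj}\ge\|a^n\|^2-R^{-9}S^2.$$
For the diagonal terms, $\kappa_1(\rho(\gamma_k)^2)\le\sqrt{1+\gamma_k^2}\le3R$. Since $\eta\le R^{-6}$,
$$\eta^2\sum_kB_{kk}\le3\eta RN\sqrt{2M}\,S\le3/R.$$
All errors together are at most $1/4$. As $H(1)=3/4$, we conclude that $H(\gamma_n)\ge(1+\|a^n\|^2)/2$. ∎

### C.3 Proof of the Theorem

The events of Lemmas 4 and 6 hold together with probability at least $1-1/M$. Suppose that $\theta^0,\dots,\theta^{n-1}$ are balanced, lie in $\mathcal B_R$, and have separated features. By (5), their losses are at most $M$. Lemma 6 gives the PL inequality with constant $\mu_*$ at each of them.

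Lemma 5 yields the claimed bound on $\mathcal L(\theta^n)$. It also gives
$$\|\theta^n-\theta^0\|\le3\sqrt M\,\tau^{-3}\le R,\qquad S\le\mu_*^{-1/2}\sum_{k<n}\eta\|\nabla\mathcal L(\theta^k)\|\le3\sqrt M\,\tau^{-6}\le R^2.$$
By Lemma 7, $\theta^n$ is balanced. This closes the induction. ∎

## D Necessity of the Gain: Proof of Theorem 3

Constants in this section may depend on $D$. The hypotheses imply $\bar\gamma\le R$. We show that every admissible output vector is close to one of a small number of subspaces of dimension at most $N/2$.

**Discretizing the backbone.** By Lemma 4(b), the ball $\|\phi-\phi^0\|\le R$ has a net of size at most $R^{C(q+1)P}$ such that moving $\phi$ to the nearest net point changes each $f_i$ by at most $R^{-2}$. Replacing $W$ by $W^0$ then changes each $f_i$ by at most $CR^3/\sqrt m$.

**Removing large neurons.** Let $B_0=C\sqrt{\log R}$. Gaussian tails and Markov's inequality give
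$$m^{-1}\sum_{j:\ \|w_j^0\|>B_0}\|w_j^0\|^2\le R^{-10}$$
except with probability $R^{-2}$. By Cauchy–Schwarz, deleting these neurons changes each $f_i$ by at most $CR^{-3}$. The remaining preactivations lie in $[-B,B]$, where $B=\bar\gamma B_0$.

**Polynomial approximation.** We use Bernstein's approximation theorem [18, Theorem 8.2]. If a function is holomorphic and bounded by $A$ inside the ellipse with foci $\pm1$ and semi-axes summing to $\varrho>1$, then some polynomial of degree $n$ approximates it on $[-1,1]$ within $2A\varrho^{-n}/(\varrho-1)$.

Each of our activations is holomorphic and bounded by $C(1+|t|)$ on the strip $|\operatorname{Im}t|\le1$. Rescaling and taking $\varrho=e^{1/(2B)}$ gives error at most $CB^2e^{-n/(2B)}$ on $[-B,B]$. This is at most $R^{-4}$ for $n=\lceil C\bar\gamma\log^2R\rceil$. Replacing $\sigma$ by this polynomial changes each $f_i$ by at most $R^{-3}$.

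It follows that $f$ is within $2\sqrt N R^{-2}\le\nu\sqrt N/10$ of the subspace
$$V_{\phi'}=\big\{(Q(z_i(\phi')))_{i=1}^N:\ Q\text{ a polynomial of degree at most }n\big\}$$
for some net point $\phi'$. For small $c_D$, its dimension is at most $(n+1)^D\le N/2$.

**Distance of the labels.** These subspaces do not depend on the labels. For each one, $\operatorname{dist}(y,V_{\phi'})^2/\nu^2$ is a noncentral chi-square variable with at least $N/2$ degrees of freedom. It stochastically dominates the central one, so it is at least $N/8$ except with probability $e^{-cN}$ (see [3]).

For small $c_D$, the net has at most $e^{cN/2}$ points, and a union bound applies. Hence
$$\|f-y\|\ge\nu\sqrt N\big(8^{-1/2}-1/10\big)\ge\nu\sqrt N/4,$$
which gives $\mathcal L(\theta)\ge\nu^2N/32$. ∎
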